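# On the regret of molecular retrieval: a proof by cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

In molecular retrieval, the most probable candidate need not have the highest expected fingerprint similarity to the true molecule. De Waele et al. (2026) proved a tight bound on the resulting regret in terms of the range of similarities between candidates. We give a simpler proof. Removing equal probability mass from two candidates does not change the difference of their risks, and once one of them has no mass left, the bound can be read off. The same step gives the case of equality, and does so for every posterior. We also give short proofs of the two companion regret theorems, with a larger constant for cosine similarity and the exact constant for Tanimoto similarity in the bitwise case.

## 1 Introduction

A tandem mass spectrum is often compatible with several molecules in a database, each represented by a binary fingerprint. Two decisions are then natural. *Retrieval decoding* returns the most probable candidate, which maximizes the hit rate at rank one (HR@1). *Similarity decoding* returns the candidate whose fingerprint is on average closest to the true one. The main theorem of De Waele, Wydmuch, Dembczyński, Kotłowski and Waegeman [1, Theorem 3.2] determines how much expected similarity the first decision can lose against the second.

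**Related work.** Regret between Bayes-optimal multi-label decisions was studied for the Hamming and subset 0/1 losses in [2], and for the F-measure in [3]. In speech recognition, Schlüter et al. [4] showed that a class of probability above 1/2 is optimal for every metric loss, and bounded the excess risk of the most probable class. The bound of [1] assumes no triangle inequality, and its original proof is the only one we know of. Our extremal similarity is the one used there. Discarding votes in opposing pairs is also an old idea, familiar from the majority algorithm of Boyer and Moore [5].

Here we apply that idea to the posterior. We cancel all the mass of the similarity decision against an equal mass of the mode. On what remains, the similarity decision is always wrong, while the mode is wrong only on the other candidates. Charging the former the smallest cost of an error, and the latter the largest, gives exactly the bound of [1]. The complete proof, including tightness, is Appendix A.1. It uses no lemma and no cited result.

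## 2 Problem setting and state-of-the-art

### 2.1 Candidates and the similarity band

Fix a spectrum, and let $\mathcal C=\{\boldsymbol c_1,\dots,\boldsymbol c_l\}\subseteq\{0,1\}^m$ be its candidate set, with $l\ge2$. The true fingerprint $\boldsymbol Y$ equals $\boldsymbol c_k$ with posterior probability $p_k$, where $\sum_kp_k=1$.

A *similarity* is any function $U:\mathcal C\times\mathcal C\to[0,1]$ with $U(\boldsymbol c_i,\boldsymbol c_i)=1$. Its first argument is the prediction. Its *band* has the endpoints

$$
\sigma_{\min}=\min_{i\ne k}U(\boldsymbol c_i,\boldsymbol c_k),\qquad
\sigma_{\max}=\max_{i\ne k}U(\boldsymbol c_i,\boldsymbol c_k).
$$

We work with the costs $d_{ik}=1-U(\boldsymbol c_i,\boldsymbol c_k)$. A correct prediction costs nothing, and an error costs between $1-\sigma_{\max}$ and $1-\sigma_{\min}$.

### 2.2 The existing proof

The argument in [1, Appendix D.1] is elementary and has four steps.

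1. Both expected similarities are expanded and their terms are bounded, keeping the similarity between the two decisions as a free parameter.
2. The result is regrouped, shown to be monotone in that parameter, and maximized over it.
3. For tightness, a similarity is constructed, and the remaining probability is spread into small pieces so that no third candidate becomes optimal.
4. Both expectations are expanded again to evaluate this example.

Cancellation replaces steps 1 and 2 by a single inequality with no free parameter. That inequality is visibly an equality in the example, which removes step 4. The spreading in step 3 is also unnecessary, because in the example no third candidate can beat the mode.

## 3 Theoretical analysis of the decoders

### 3.1 Bayes-risk analysis

The risk of predicting $\boldsymbol c_i$, which is one minus its expected similarity, is

$$
L_i=\sum_{k}d_{ik}\,p_k .
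$$

Let $\star$ be an index maximizing $p_i$, let $s$ be an index minimizing $L_i$, and put $p_{\rm sim}=p_s$. The two regrets are

$$
\mathcal R_{\rm sim}^{\rm vs\,HR@1}=L_\star-L_s,\qquad
\mathcal R_{\rm HR@1}^{\rm vs\,sim}=p_\star-p_{\rm sim}.
$$

An *instance* consists of a candidate set (with any $l$ and $m$), a posterior, a similarity, and a choice of $\star$ and $s$ in case of ties.

We follow two conventions of the proof in [1, Appendix D.1]: the similarity decoder chooses among the candidates, and the worst case ranges over similarities as well as posteriors. Appendix B shows that the theorem is false if either convention is dropped.

**Illustrative example.** Take the band $[0.2,0.8]$ and compare the mode $\boldsymbol c_1$ with $\boldsymbol c_2$.

| | $\boldsymbol c_1$ | $\boldsymbol c_2$ | $\boldsymbol c_3$ |
|---|---|---|---|
| Posterior | 0.40 | 0.25 | 0.35 |
| After cancelling 0.25 | 0.15 | 0 | 0.35 |

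For a symmetric similarity, both rows give the same value of $L_1-L_2$. In the second row, $\boldsymbol c_1$ is wrong on mass $0.35$ and $\boldsymbol c_2$ on mass $0.5$. Hence $L_1-L_2\le0.8\cdot0.35-0.2\cdot0.5=0.18$. The costs $d_{12}=d_{23}=0.2$ and $d_{13}=0.8$ attain this value, with risks $(0.33,\,0.15,\,0.37)$.

### 3.2 Regret analysis

Write $[z]_+=\max\{z,0\}$ and

$$
B(q)=(\sigma_{\max}-\sigma_{\min})(1-p_\star-q)-(1-\sigma_{\max})(p_\star-q).
$$

The first result is the main theorem, [1, Theorem 3.2].

**Theorem 3.1 (Similarity regret of retrieval decoding).** *For a symmetric similarity,*

$$
\mathcal R_{\rm sim}^{\rm vs\,HR@1}\le[B(p_{\rm sim})]_+ .
$$

*The right-hand side is the maximum of this regret over all symmetric instances with the same values of $\sigma_{\min}$, $\sigma_{\max}$, $p_\star$ and $p_{\rm sim}$.*

The proof, in Appendix A.1, gives a stronger form of tightness. For every posterior on at least three candidates, every $j\ne\star$ and every band, some symmetric similarity with that band has regret exactly $[B(p_j)]_+$. The worst case therefore does not need a long tail of unlikely candidates.

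The second result concerns the opposite direction. It contains [1, Theorem 3.3] and the agreement condition [1, Theorem D.2].

**Theorem 3.2 (Retrieval regret of similarity decoding).** *For any similarity, symmetric or not, put*

$$
T=\frac{\sigma_{\max}-\sigma_{\min}}{1-\sigma_{\max}}\,(1-p_\star),
$$

*with $T=\infty$ if $\sigma_{\max}=1$. Then $\mathcal R_{\rm HR@1}^{\rm vs\,sim}\le\min\{p_\star,T\}$. If $p_\star-p_j\ge T$ for all $j\ne\star$, the mode is similarity-optimal. It is the only optimum if these inequalities are strict.*

This follows by charging errors in the same way, without cancelling anything (Appendix A.2).

The last result concerns the decoder that maximizes the expected fraction of correct bits. Here, as in [1, Theorem 3.4], predictions and posteriors range over all of $\{0,1\}^m$. Identifying vectors with their supports, let

$$
U_{\rm Tan}(\boldsymbol z,\boldsymbol y)=\frac{|\boldsymbol z\cap\boldsymbol y|}{|\boldsymbol z\cup\boldsymbol y|},\qquad
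U_{\rm Cos}(\boldsymbol z,\boldsymbol y)=\frac{|\boldsymbol z\cap\boldsymbol y|}{\sqrt{|\boldsymbol z|\,|\boldsymbol y|}}.
$$

Both equal $1$ when both vectors are zero, and $0$ when exactly one is. The regret $\mathcal R^{\rm vs\,Bit}$ is the best expected similarity minus that of the bitwise decision.

**Theorem 3.3 (Similarity regret of bitwise decoding).** *For $m\ge3$,*

$$
\sup_p\mathcal R_{\rm Tan}^{\rm vs\,Bit}=\frac12,\qquad
\sup_p\mathcal R_{\rm Cos}^{\rm vs\,Bit}\ge\frac1{\sqrt2}.
$$

In [1], both suprema are bounded below by $1/2$ using a distribution on $m+1$ fingerprints, and sharper constants are left open. Three unit vectors suffice (Appendix A.3). The Tanimoto constant agrees with the one known for the F-measure [3, Theorem 3.1].

## 4 Discussion

The proof of Theorem 3.1 uses the same hypotheses as the original, and each has one role. Maximality of $p_\star$ provides enough mass to cancel, symmetry makes the cancellation harmless, and the band prices the remaining errors. Theorems 3.1 and 3.2 are thus one estimate, applied after and before cancellation.

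Tightness concerns the class of all symmetric similarities. A particular similarity can obey a better bound, as Appendix B shows for Tanimoto. We have not determined the best band bound for Tanimoto or cosine similarity, or whether $1/\sqrt2$ is the exact constant in Theorem 3.3.

## A Proofs of the regret theorems

### A.1 Proof of the main theorem (Theorem 3.1)

**The bound.** Fix $j\ne\star$, and remove mass $p_j$ from each of $\boldsymbol c_j$ and $\boldsymbol c_\star$. This is possible because $p_j\le p_\star$. By symmetry, $L_\star$ and $L_j$ both drop by $d_{\star j}p_j$, so their difference is unchanged.

The remaining mass is $1-2p_j$. The prediction $\boldsymbol c_j$ is wrong on all of it, and $\boldsymbol c_\star$ is wrong on mass $1-p_\star-p_j$. Therefore

$$
L_\star-L_j\;\le\;(1-\sigma_{\min})(1-p_\star-p_j)-(1-\sigma_{\max})(1-2p_j)\;=\;B(p_j),\tag{1}
$$

where the equality uses $1-2p_j=(1-p_\star-p_j)+(p_\star-p_j)$. If $s\ne\star$, take $j=s$. If $s=\star$, the regret is zero.

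**Tightness.** Take any posterior with $l\ge3$ and any $j\ne\star$. As in [1], give two distinct candidates similarity $\sigma_{\max}$ if one of them is $\boldsymbol c_j$, and $\sigma_{\min}$ otherwise. This similarity has the prescribed band. Every error counted in (1) now costs exactly what it was charged, so $L_\star-L_j=B(p_j)$. For $k\ne j$,

$$
L_k=(1-\sigma_{\max})\,p_j+(1-\sigma_{\min})(1-p_j-p_k),
$$

which is smallest at $k=\star$. Hence the regret is $[B(p_j)]_+$, and $s=j$ whenever $B(p_j)>0$.

Now fix the four values in the theorem. If $B(p_{\rm sim})\le0$, every instance with these values has regret zero and attains the bound. Otherwise $p_\star+p_{\rm sim}<1$. Give two candidates $\boldsymbol c_\star$ and $\boldsymbol c_j$ the masses $p_\star$ and $p_{\rm sim}$, complete the posterior in any way that keeps $\boldsymbol c_\star$ a mode, and use the similarity above. ∎

### A.2 Proof of the reverse bound and the agreement condition (Theorem 3.2)

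This is the row-wise argument of [1, Appendices D.2 and D.3], shortened by writing it in terms of costs. The prediction $\boldsymbol c_i$ is wrong with probability $1-p_i$. So, for $\sigma_{\max}<1$ and every $j$,

$$
L_\star-L_j\le(1-\sigma_{\min})(1-p_\star)-(1-\sigma_{\max})(1-p_j)
=(1-\sigma_{\max})\bigl(T-(p_\star-p_j)\bigr).
$$

For $j=s$ the left-hand side is nonnegative, so $p_\star-p_{\rm sim}\le T$. If $p_\star-p_j\ge T$, the display gives $L_\star\le L_j$, strictly so if $p_\star-p_j>T$. Finally, $p_\star-p_{\rm sim}\le p_\star$ always holds, and nothing more is claimed when $\sigma_{\max}=1$. ∎

### A.3 Proof of the bitwise bounds (Theorem 3.3)

**Lower bounds.** For $0<\varepsilon<1/4$, give the unit vectors $\boldsymbol e_1,\boldsymbol e_2,\boldsymbol e_3$ the probabilities $\frac12-\varepsilon,\ \frac12-\varepsilon,\ 2\varepsilon$. Every bit is more likely to be $0$ than $1$. The unique bitwise decision is therefore $\boldsymbol 0$, which scores zero under both similarities. The prediction $\boldsymbol e_1+\boldsymbol e_2$ has expected Tanimoto similarity $(1-2\varepsilon)/2$ and expected cosine similarity $(1-2\varepsilon)/\sqrt2$. Let $\varepsilon\to0$. This already proves [1, Theorem 3.4].

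**Upper bound for Tanimoto.** Let $\boldsymbol h$ be a bitwise decision, and let $\boldsymbol z$ differ from it in $n\ge1$ bits. Let $N$ count those of the $n$ bits on which $\boldsymbol Y$ agrees with $\boldsymbol z$. Bitwise optimality of $\boldsymbol h$ gives $\mathbb E N\le n/2$.

Put $I=\boldsymbol Y\cap\boldsymbol z\cap\boldsymbol h$ and $W=\boldsymbol Y\cup\boldsymbol z\cup\boldsymbol h$, so that $|W|\ge n$. Within $W$, the vectors $\boldsymbol Y$ and $\boldsymbol z$ agree on exactly $|I|+N$ bits. Hence

$$
U_{\rm Tan}(\boldsymbol z,\boldsymbol Y)\le1-\frac{|\boldsymbol z\,\triangle\,\boldsymbol Y|}{|W|}=\frac{|I|+N}{|W|}\le U_{\rm Tan}(\boldsymbol h,\boldsymbol Y)+\frac Nn .
$$

Taking expectations bounds the regret by $1/2$. ∎

## B The two conventions are necessary

This appendix is not used in the proofs.

**Decoding among the candidates.** Equation (5) of [1] defines Bayes decisions over all of $\{0,1\}^m$, whereas the proofs of the band bounds there optimize over $\mathcal C$. The bounds fail under the wider definition.

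Let the posterior be uniform on $1110$, $1101$, $1011$ and $0111$, with Tanimoto similarity. Then $\sigma_{\min}=\sigma_{\max}=1/2$, so both bounds are zero. Each candidate has expected similarity $5/8$, while $1111$ has $3/4$. An unrestricted optimum thus lies outside $\mathcal C$. The similarity regret is then at least $1/8$, and the retrieval regret is $1/4$.

**Varying the similarity.** The equality in Theorem 3.1 can fail if $U$ must be the Tanimoto similarity. The candidates $1000,\ 1110,\ 1111$ with probabilities $0.4,\ 0.3,\ 0.3$ have band $[1/4,3/4]$ and expected similarities $69/120,\ 79/120,\ 75/120$. So $p_\star=0.4$, $p_{\rm sim}=0.3$ and $B(p_{\rm sim})=1/8$.

Consider any Tanimoto instance with these four values, and put $\mu=\min\{1/2,\,d_{\star s}\}$. The band has width $1/2$, and $1-U_{\rm Tan}$ satisfies the triangle inequality [6]. Thus $d_{\star k}-d_{sk}\le\mu$ for $k\notin\{\star,s\}$, and

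$$
L_\star-L_s\le0.3\,\mu-0.1\,d_{\star s}\le0.2\,\mu\le\tfrac1{10}<\tfrac18 .
$$
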